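\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\exc}{exc}

\begin{document}

\title[On the least deviation from constant rank]{On the least deviation from
constant rank in constraint systems for one-sided hypersurfaces in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

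\begin{abstract}
The relaxed constant rank constraint qualification, which implies the Abadie
condition in Banach spaces, forbids the rank of the active gradients to increase
near a feasible point. For every $j\ge1$, in every real Banach space of dimension
at least $2j+2$, we exhibit a smooth one-sided hypersurface with boundary for which
the least increase of rank is exactly $\lfloor j/2\rfloor+1$. The minimum is taken
over all finite systems of $C^1$ equations and inequalities which define the set and
satisfy the Abadie condition at each of its points. Among such systems of class
$C^2$ with inequalities active only on the boundary, the least increase is $j$.
\end{abstract}
\maketitle

\section*{Introduction}

The tangent cone depends only on the feasible set, whereas a constraint
qualification depends on the functions chosen to describe that set. Consider, in a
real Banach space $E$, the set
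\begin{equation}\label{eq:F}
\F=\{x\in E\mid h_i(x)=0,\ i\in I_0,\quad h_i(x)\le0,\ i\in I\},
\end{equation}
where $I_0\cup I=\{1,\dots,n\}$ and the functions $h_i:E\to\R$ are of class $C^1$.
We call the system in \eqref{eq:F} a \emph{description} of $\F$. It is
\emph{regular} if the Abadie condition \cite{Abadie}, the equality of the tangent
and the linearized cone, holds at every point of $\F$.

In finite dimensions the Abadie condition follows from the constant rank condition
of Janin \cite{Janin} and from its relaxation RCRCQ, due to Minchenko and Stakhovski
\cite{MS}. Bednarczuk, Le\'sniewski and Rutkowski \cite[Theorem 5.4]{BLR} proved,
by means of functional dependence, that RCRCQ suffices for $C^1$ systems in every
Banach space.

The constant rank hypothesis has been weakened in several ways in finite
dimensions. In \cite{AHSS,KMO} it is imposed on a single subsystem. In second-order
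theory the rank of the active gradients is allowed to increase by one
\cite{AMS,Mascarenhas,AHRS}. Complexity analyses impose constant rank at every
feasible point; see the survey \cite{ZLLX}. There are also conditions which test the
rank only along a submanifold \cite[Definition 3.3]{AHRS}; our bounds do not concern
these.

Here we ask how far the reach of \cite[Theorem 5.4]{BLR} can be extended by rewriting
the constraints. The largest increase of rank near a feasible point will be called
the \emph{excess} of a description, so that excess zero means RCRCQ everywhere. How
small can the excess of a regular description of a given set be?

We answer this for a sequence of sets $\B_j\subset E$, $\dim E\ge2j+2$, which are
higher analogues of the M\"obius band. Near each of its points, $\B_j$ is given by
one smooth equation and at most one smooth inequality with independent gradients.
Our main result, Theorem \ref{thm:main}, says that
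\[
\text{the least excess of a regular $C^1$ description of $\B_j$ is }
\lfloor j/2\rfloor+1 .
\]
Thus no sufficient condition for the Abadie condition which bounds the excess by a
fixed number covers all these sets, however their constraints are written.

The value $\lfloor j/2\rfloor+1$ depends on the smoothness class $C^1$ used in
\cite{BLR}. It is attained by a system whose only inequality is active just on the
boundary. Among systems with inequalities active only on the boundary, the least
excess rises to $j$ once the derivatives are required to be H\"older continuous with
an exponent $\alpha>1-1/j$ (Corollary \ref{cor:holder}). A gap of this kind also
occurs for systems of equations defining $\RP^6$ (Example \ref{ex:rp6}).

The closest earlier results known to us are topological. It is classical that a
one-sided hypersurface is not a regular level set; the case $j=1$ is of this
elementary kind, and the bound for $C^2$ systems is an application of Borsuk's
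theorem. The number $\lfloor j/2\rfloor+1$ is the least dimension of a complex into
which $S^j$ can be mapped without identifying a pair of antipodal points; see
\cite{Shchepin,IJ}, and \cite{ST} for related coverings. Our construction starts
from such a map. The new step, Proposition \ref{prop:limit}, deforms it through maps
of rank at most $\lfloor j/2\rfloor+1$ towards a nowhere vanishing limit which is
exactly odd. The oddness of the limit is what makes the derivatives of the
constraints on the two sides of the hypersurface agree. Iteration at decreasing
scales is familiar from Nash's theorem \cite{Nash}. The lower bound does not follow
directly from the results on complexes, because $C^1$ maps of low rank can have large
images \cite{Kaufman,GHP}. As in \cite[Section 3]{GHP}, we use instead the fact that
a map of rank at most $r$ pulls $r$-forms back to closed forms.

Section \ref{sec:prelim} collects three facts from differential topology, and Section
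\ref{sec:excess} defines the excess and the sets $\B_j$. Sections \ref{sec:limit}
and \ref{sec:antipodal} contain the tools for the upper and the lower bound, which
are combined in Section \ref{sec:main}. Smoother systems are treated in Section
\ref{sec:holder}. Section \ref{sec:lagrange} gives a consequence for Lagrange
multipliers in Hilbert space.

\section{Preliminary facts}\label{sec:prelim}

Smooth means $C^\infty$. By $|\cdot|$ and $\|\cdot\|_\infty$ we denote the Euclidean
and the maximum norm, by $S^j$ the unit sphere of a Euclidean space of dimension
$j+1$, and by $[p,q]$ the segment joining $p$ and $q$. A map \emph{has rank at most
$r$} if its derivative has rank at most $r$ at every point. For the Brouwer degree
and intersection numbers we refer to \cite{Hirsch}, and for differential forms to
\cite{BT}.

\begin{fact}\label{fact:avoid}
Let $Y$ be a manifold of dimension $d<q$ and let $\Theta:Y\times\R^N\to\R^q$ be a
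$C^1$ map whose derivative in the second variable is everywhere surjective. Then
$\Theta(\cdot,b)$ has no zero for almost every $b\in\R^N$.
\end{fact}

Indeed, $\Theta^{-1}(0)$ is a $C^1$ manifold of dimension less than $N$, so its
projection to $\R^N$ is a null set.

\begin{fact}\label{fact:sard}
Let $W\subset\R^d$ be open and bounded, and let $G:\overline W\to\R^d$ be continuous,
and $C^1$ in $W$. If $y\notin G(\partial W)$ and $\deg(G,W,y)\ne0$, then
$\rank DG=d$ at some point of $W$.
\end{fact}

This follows from Sard's theorem, since $G(W)$ contains a neighbourhood of $y$.

Now let $Y$ be an oriented $d$-manifold without boundary, with a smooth involution
$\tau$ without fixed points, and let $\R^d$ carry a linear involution. A continuous
equivariant map $\Theta:Y\to\R^d$ is a section of a vector bundle of rank $d$ over
$Y/\tau$. If its zero set is compact, we denote by $\nu(\Theta)\in\Z/2$ the mod $2$
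intersection number of this section with the zero section. It has the following
standard properties.

\begin{fact}\label{fact:parity}\mbox{}
\begin{enumerate}
\item If $\Theta$ is smooth with nondegenerate zeros, then $\nu(\Theta)$ is the parity
of the number of $\tau$-orbits of zeros.
\item $\nu$ is invariant under equivariant homotopies whose zeros stay in a compact
set.
\item If all zeros lie in $U\cup\tau U$, where $U$ is open and
$U\cap\tau U=\emptyset$, then $\nu(\Theta)\equiv\deg(\Theta,U,0)\pmod 2$.
\end{enumerate}
\end{fact}

\section{Rank excess and twisted sets}\label{sec:excess}

We now introduce the quantity to be minimized and the sets to be described. For
$x\in\F$ put $I(x)=\{i\in I\mid h_i(x)=0\}$ and $J(x)=I_0\cup I(x)$. The constraints
with indices in $J(x)$ are called active. The tangent cone $T_\F(x)$ consists of the
vectors $d$ with $\dist(x+td,\F)=o(t)$ as $t\downarrow0$. It is contained in the
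linearized cone
\[
\Gamma_\F(x)=\{d\in E\mid Dh_i(x)d=0,\ i\in I_0,\quad Dh_i(x)d\le0,\ i\in I(x)\},
\]
and the Abadie condition holds at $x$ if the two cones are equal.

\begin{definition}
The \emph{excess} of the description \eqref{eq:F} at $x\in\F$ is
\[
\exc(x)=\max_{I_0\subset J\subset J(x)}
\Big(\limsup_{y\to x}\rank\{Dh_i(y)\}_{i\in J}-\rank\{Dh_i(x)\}_{i\in J}\Big).
\]
The excess of the description is $\max_{x\in\F}\exc(x)$.
\end{definition}

Since the rank is lower semicontinuous, $\exc(x)=0$ if and only if RCRCQ
\cite[Definition 5.1]{BLR} holds at $x$.

\begin{definition}\label{def:twisted}
Let $j\ge1$. A set $\F\subset E$ is \emph{$j$-twisted} if there are smooth maps
$c,v:S^j\to E$ such that, for every $z\in S^j$,
\begin{enumerate}
\item $c(z)\in\F$, $c(-z)=c(z)$ and $v(-z)=-v(z)$;
\item near $c(z)$, the set $\F$ is the zero set of a real $C^1$ function $\varphi$
with $D\varphi(c(z))v(z)\ne0$.
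\end{enumerate}
The compact set $c(S^j)$ is called the \emph{core}.
\end{definition}

\begin{definition}\label{def:band}
Let $j\ge1$ and $\dim E\ge2j+2$. Embed $P=\RP^{j+1}$ smoothly in $\R^{2j+2}$ by
Whitney's theorem. After a dilation, $T=\{y\mid\dist(y,P)<2\}$ is a tubular
neighbourhood, with the nearest point projection $\varpi:T\to P$. Write the points of
$P$ other than $o=[0:1]$ as $[z:t]$, where $(z,t)\in S^j\times\R$ is determined up to
sign, and let $\RP^j=\{t=0\}$. Fix a continuous linear surjection
$Q:E\to\R^{2j+2}$ and put
\[
B_j=\{y\in T\mid\varpi(y)\in\RP^j,\ \dist(y,P)\le1\},\qquad \B_j=Q^{-1}(B_j).
\]
The \emph{boundary} of $\B_j$ consists of its points $x$ with $\dist(Qx,P)=1$.
\end{definition}

Locally, $B_j$ is given by
\begin{equation}\label{eq:local}
t\circ\varpi=0,\qquad \dist(\cdot,P)^2-1\le0 .
\end{equation}
The active gradients in \eqref{eq:local} are linearly independent, because $\varpi$ is
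a submersion and, outside $P$, the distance has a nonzero derivative along the fibres
of $\varpi$. The set $\B_j$ is $j$-twisted: take the point $[z:0]$ and the vector
$\frac{d}{dt}\big|_{t=0}[z:t]$, and lift both by a linear right inverse of $Q$. The
core does not meet the boundary.

\begin{lemma}\label{lem:profile}
Let $\Phi:S^j\times\R\to\R^m$ be a $C^1$ map of rank at most $e+1$ such that
\begin{equation}\label{eq:profile}
\Phi(-z,-t)=\Phi(z,t),\qquad \Phi(z,t)=0\iff t=0,\qquad\partial_t\Phi(z,0)\ne0 .
\end{equation}
Then $\B_j$ has a regular description of excess at most $e$, as smooth as $\Phi$,
with a single inequality, which is active only on the boundary.
\end{lemma}

\begin{proof}
Regard $\Phi$ as a map on $P\setminus\{o\}$. Let $\chi$ be a smooth function with
compact support in $\varpi^{-1}(P\setminus\{o\})$ which equals $1$ near the compact
set $B_j$. Extending the products by zero, consider the system
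\[
\chi\cdot(\Phi\circ\varpi)=0,\qquad 1-\chi=0,\qquad
\chi\cdot\big(\dist(\cdot,P)^2-1\big)\le0 .
\]
It defines $B_j$, so its composition with $Q$ defines $\B_j$. On $B_j$ we have
$D(\Phi\circ\varpi)=\partial_t\Phi(z,0)\,D(t\circ\varpi)$. Hence the linearized cone
is that of \eqref{eq:local} composed with $Q$. It equals the tangent cone by linear
independence.

The gradients of the equations have rank $1$ at feasible points and at most $e+1$
nearby. Together with the active inequality, they have rank $2$ at boundary points
and at most $e+2$ nearby.
\end{proof}

\begin{example}\label{ex:smooth}
The map $\Phi(z,t)=tz$ gives a smooth regular description of $\B_j$ of excess at
most $j$.
\end{example}

\section{Odd limits of maps of low rank}\label{sec:limit}

Our goal here is a map $\Phi$ whose rank is about half of that in Example
\ref{ex:smooth}. Throughout the section
\[
e=\lfloor j/2\rfloor+1,\qquad m=j+3,
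\]
so that $2e>j$. For $\delta>0$ define the closed sets
\begin{align*}
X_\delta&=\{y\in\R^m\mid\text{at most $e$ coordinates of $y$ lie outside }\delta\Z\},\\
Z_\delta&=\{y\in\R^m\mid\text{at least $e+1$ coordinates of $y$ lie in }
\delta(\tfrac14+\Z)\}.
\end{align*}
They are disjoint, and $X_\delta\subset X_{\delta/2}$. A smooth map into $\R^m$ with
values in $X_\delta$ has rank at most $e$, since the projection of $X_\delta$ onto any
$e+1$ coordinates has empty interior. The shift $\frac14$ is chosen so that
$\delta(\frac14+\Z)$ is disjoint from its negative.

\begin{lemma}\label{lem:round}
For every compact $K\subset\R^m\setminus Z_\delta$ there is a smooth map
$r:\R^m\to\R^m$ with $r(K)\subset X_\delta$ and $\|r(y)-y\|_\infty\le\delta$ for all
$y$.
\end{lemma}

\begin{proof}
Choose $0<\eta<\delta/4$ smaller than the distance from $K$ to $Z_\delta$ in the
maximum norm. Then at most $e$ coordinates of a point of $K$ lie within $\eta$ of
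$\delta(\frac14+\Z)$. Let $\sigma:\R\to\R$ be smooth, nondecreasing and equal to
$k\delta$ on $[\delta(k-\frac34)+\eta,\ \delta(k+\frac14)-\eta]$ for each $k\in\Z$.
Put $r(y)=(\sigma(y_1),\dots,\sigma(y_m))$.
\end{proof}

The next lemma is the key step. It makes a map odd while keeping it off $Z_\delta$.

\begin{lemma}\label{lem:odd}
Let $f:S^j\to X_\delta$ be continuous. There are smooth maps
$g,\gamma:S^j\to\R^m$, with $\gamma$ odd, such that for every $z$
\begin{enumerate}
\item $\|g(z)-f(z)\|_\infty\le\delta$ and $\gamma(z)\in[g(z),-g(-z)]$;
\item the segments $[f(z),g(z)]$ and $[g(z),\gamma(z)]$ do not meet $Z_\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g(z)=\tilde f(z)+Lz+b$, where $\tilde f$ is a smooth approximation of $f$,
$L:\R^{j+1}\to\R^m$ is linear and $b\in\R^m$. If the approximation is close enough
and $(L,b)$ is small, then $\|g-f\|_\infty\le\delta$ and the segments $[f(z),g(z)]$
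miss $Z_\delta$. Put
\[
\Sigma_z(s)=(1-s)g(z)-s\,g(-z),\qquad \Sigma_z=\Sigma_z([0,1]).
\]

We claim that, for almost every $(L,b)$, no segment $\Sigma_z$ meets both $Z_\delta$
and $-Z_\delta$. If one does, there are sets $A,A'$ of $e+1$ indices each, integers
$k_i,k_i'$ and numbers $s,s'$ such that
\begin{equation}\label{eq:bad}
\Sigma_z(s)_i=\delta(k_i+\tfrac14),\ i\in A,\qquad
\Sigma_z(s')_i=\delta(k_i'-\tfrac14),\ i\in A'.
\end{equation}
Fix one of the countably many choices of the sets and the integers. If
$A\cap A'\ne\emptyset$, then \eqref{eq:bad} forces $s\ne s'$, and we let $(z,s,s')$
range over $S^j\times\{s\ne s'\}$. Otherwise we let it range over $S^j\times\R^2$.
For fixed $z$, the affine map $(L,b)\mapsto(g(z),-g(-z))$ is onto $\R^m\times\R^m$.
Hence, in both cases, the $2e+2$ equations \eqref{eq:bad} have linearly independent
derivatives with respect to $(L,b)$. As $j+2<2e+2$, Fact \ref{fact:avoid} proves the
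claim.

Fix such a small pair $(L,b)$ and consider the closed set
$\Omega=\{z\mid\Sigma_z\cap Z_\delta\ne\emptyset\}$. Since $\Sigma_{-z}=-\Sigma_z$,
the claim says that $\Omega\cap(-\Omega)=\emptyset$. Take a smooth
$\lambda_0:S^j\to[0,1]$ equal to $0$ on $\Omega$ and to $1$ on $-\Omega$, and put
\[
\lambda(z)=\tfrac12\big(\lambda_0(z)+1-\lambda_0(-z)\big),\qquad
\gamma(z)=\Sigma_z(\lambda(z)).
\]
Then $\lambda(-z)=1-\lambda(z)$, so $\gamma$ is odd. If $z\in\Omega$, then
$\gamma(z)=g(z)\notin Z_\delta$. If $z\notin\Omega$, then the whole segment
$\Sigma_z$ misses $Z_\delta$.
\end{proof}

To keep the construction away from zero, we start from a version of the known maps
without antipodal coincidences (compare \cite{IJ,ST}).

\begin{lemma}\label{lem:start}
There is a continuous $f_0:S^j\to X_1$ such that $\|y\|_\infty\ge\frac12$ for all $z$
and all $y\in[f_0(z),-f_0(-z)]$.
\end{lemma}

\begin{proof}
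Realize $S^j$ as the unit sphere of the hyperplane $\sum z_i=0$ in $\R^{j+2}$. Let
$\mu(z)$ be the positive part of the $(e+1)$-st largest coordinate of $z$. The vector
\[
\big(\mu(z),\ (z_1-\mu(z))^+,\dots,(z_{j+2}-\mu(z))^+\big)\in\R^m
\]
is nonzero, since some $z_i$ is positive, and it has at most $e+1$ nonzero
coordinates. Let $f_0(z)$ be this vector divided by its maximum norm. One coordinate
is now $1$, so $f_0(z)\in X_1$.

The vectors $f_0(z)$ and $f_0(-z)$ have disjoint supports. Indeed,
$(z_i-\mu(z))^+>0$ implies $z_i>0$, and $\mu(z),\mu(-z)>0$ would imply
$2e+2\le j+2$. The bound on the segment follows.
\end{proof}

\begin{proposition}\label{prop:limit}
There is a smooth map $F:S^j\times[1,\infty)\to\R^m$ such that
\begin{enumerate}
\item $\|F\|_\infty\ge\frac14$ everywhere, and each map $F(\cdot,s)$ has rank at most
$e$;
\item $F(\cdot,s)$ converges uniformly, as $s\to\infty$, to an odd map $\gamma$;
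\item $\partial_sF=0$ for $s$ near each integer.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\delta_k=2^{-k-4}$. We construct smooth maps $f_k:S^j\to X_{\delta_k}$ and odd
maps $\gamma_k$ with $\|f_k-\gamma_k\|_\infty\le\delta_k$, for $k\ge1$.

Lemma \ref{lem:odd}, applied to $f_0$ and $\delta_1$, gives an odd map $\gamma_1$ which
misses $Z_{\delta_1}$ and satisfies $\|\gamma_1(z)\|_\infty\ge\frac12-\delta_1$. Put
$f_1=r\circ\gamma_1$, with $r$ given by Lemma \ref{lem:round} for
$K=\gamma_1(S^j)$. Then $\|f_1(z)\|_\infty\ge\frac12-2\delta_1$.

Given $f_k$, apply Lemma \ref{lem:odd} to $f_k$ and $\delta_{k+1}$, and call the
resulting maps $g$ and $\gamma_{k+1}$. Let $K$ be the union of all the segments
$[f_k(z),g(z)]$ and $[g(z),\gamma_{k+1}(z)]$. Let $r$ be given by Lemma
\ref{lem:round} for $K$ and $\delta_{k+1}$, and put $f_{k+1}=r\circ\gamma_{k+1}$. Join
$f_k$ to $f_{k+1}$ by the three successive homotopies
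\begin{equation}\label{eq:three}
(1-a)f_k+a\,r\circ f_k,\quad r\circ\big((1-a)f_k+ag\big),\quad
r\circ\big((1-a)g+a\gamma_{k+1}\big),
\end{equation}
where $0\le a\le1$. Each map in the first homotopy is $f_k$ followed by a smooth map.
The maps in the other two take values in $X_{\delta_{k+1}}$. So all of them have rank
at most $e$. Make each homotopy stationary near its ends, and let their concatenation
be $F$ on $S^j\times[k,k+1]$.

As $\gamma_k$ is odd, $\|f_k(z)+f_k(-z)\|_\infty\le2\delta_k$. The two segments
attached to $z$ lie within $\delta_{k+1}$ of $[f_k(z),-f_k(-z)]$, and $r$ moves points
by at most $\delta_{k+1}$. Hence
\[
\|F(z,s)-f_k(z)\|_\infty\le2\delta_k+2\delta_{k+1}=3\delta_k,\qquad k\le s\le k+1 .
\]
Thus $F(\cdot,s)$ converges uniformly. Its limit is also the limit of the maps
$\gamma_k$, so it is odd. Finally,
$\|F(z,s)\|_\infty\ge\frac12-2\delta_1-\sum_{k\ge1}3\delta_k=\frac14$.
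\end{proof}

\begin{proposition}\label{prop:profile}
There is a $C^1$ map $\Phi:S^j\times\R\to\R^{j+3}$ of rank at most
$\lfloor j/2\rfloor+2$ which satisfies \eqref{eq:profile}.
\end{proposition}

\begin{proof}
We run through the family $F$ very slowly as $t\downarrow0$. Let $C_k\ge1$ bound the
norms of $D_zF$ and $\partial_sF$ on $S^j\times[k,k+1]$. Choose numbers
$u_1<u_2<\cdots$ with
\[
u_k\ge\log(kC_k),\qquad u_{k+1}-u_k\ge kC_k .
\]
For $t>0$ put $u=-\log t$. Let $s(t)=1$ if $u\le u_1$, and
$s(t)=k+(u-u_k)/(u_{k+1}-u_k)$ if $u_k\le u\le u_{k+1}$. Define
\[
\Phi(z,t)=tF(z,s(t))\ \ (t>0),\qquad\Phi(z,0)=0,\qquad
\Phi(z,t)=\Phi(-z,-t)\ \ (t<0).
\]
This map is continuous, and it is smooth for $t\ne0$ by Proposition
\ref{prop:limit}(3). For $u_k\le u\le u_{k+1}$ we have
\[
\|D_z\Phi(z,t)\|\le tC_k\le\frac1k,\qquad
|\partial_t\Phi(z,t)-F(z,s(t))|\le\frac{C_k}{u_{k+1}-u_k}\le\frac1k .
\]
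Therefore $D_z\Phi\to0$ and $\partial_t\Phi\to\gamma(z)$ uniformly as $t\downarrow0$.
As $t\uparrow0$ the limits are $0$ and $-\gamma(-z)$. Since $\gamma$ is odd, the
limits agree. So $\Phi$ is of class $C^1$ and $\partial_t\Phi(z,0)=\gamma(z)\ne0$.
The rest of \eqref{eq:profile} is clear, and
$\rank D\Phi\le\rank D_z\Phi+1\le e+1$.
\end{proof}

\section{Antipodal coincidences under a rank bound}\label{sec:antipodal}

The following proposition is the source of our lower bound. From now on $e$ denotes
an arbitrary nonnegative integer.

\begin{proposition}\label{prop:antipodal}
Let $j\ge1$ and let $\Psi=(\Psi_1,\dots,\Psi_m):S^j\times[0,\delta]\to\R^m$ be a $C^1$
map of rank at most $e+1$. Assume that, for every $z\in S^j$,
\begin{enumerate}
\item[(a)] $\Psi_1(z,0)=0<\Psi_1(z,\delta)$;
\item[(b)] $\Psi(z,t)\ne\Psi(-z,t')$ for all $t,t'\in(0,\delta)$.
\end{enumerate}
Then $j<2e$.
\end{proposition}

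\begin{proof}
Let $W=S^j\times(0,\delta)$ and $Y=S^j\times(0,\delta)^2$, with the free involution
$\tau(z,t,t')=(-z,t',t)$. Define $p,p':Y\to W$ by $p(z,t,t')=(z,t)$ and
$p'=p\circ\tau$, and put $u=\Psi\circ p$, $u'=\Psi\circ p'$. By (b), $u\ne u'$
everywhere.

\emph{Step 1: a proper map.} By (a), the affine functions $\ell:\R^m\to\R$ with
\begin{equation}\label{eq:signs}
\ell(\Psi(z,0))<0<\ell(\Psi(z,\delta)),\qquad z\in S^j,
\end{equation}
form a nonempty open set. Let $\pi=(\pi_1,\dots,\pi_{j+1}):\R^m\to\R^{j+1}$ be linear.
At each point of $Y$, the linear map
$(\ell,\pi)\mapsto(\ell(u),\ell(u'),\pi(u-u'))$ is onto $\R^{j+3}$, because
$u\ne u'$. Since $\dim Y=j+2$, Fact \ref{fact:avoid} gives $\ell$ satisfying
\eqref{eq:signs} and $\pi$ such that this triple vanishes nowhere on $Y$.

For small $\eta>0$, the set $K=\{|\ell(u)|\le\eta,\ |\ell(u')|\le\eta\}\subset Y$ is
compact by \eqref{eq:signs}, and $\pi(u-u')\ne0$ on $K$. Thus
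\[
G=\Big(\ell(u),\ \ell(u'),\ \frac{\pi(u-u')}{|\pi(u-u')|}\Big)
\]
is a proper $C^1$ map from the open set $\{|\ell(u)|<\eta,\ |\ell(u')|<\eta\}$ to the
connected manifold $(-\eta,\eta)^2\times S^j$.

\emph{Step 2: the degree of $G$ is odd.} The two maps $Y\to\R^{j+2}$,
\begin{align*}
\Theta&=\big(\ell(u),\ \ell(u'),\ \pi_1(u-u'),\dots,\pi_j(u-u')\big),\\
\Theta_0&=\big(t-\delta/2,\ t'-\delta/2,\ z_1,\dots,z_j\big),
\end{align*}
are equivariant for the involution $(a,b,y)\mapsto(b,a,-y)$. By \eqref{eq:signs}, the
zeros of the linear homotopy between them stay in a compact subset of $Y$. The map
$\Theta_0$ has one orbit of zeros, and these are nondegenerate. So $\nu(\Theta)=1$ by
Fact \ref{fact:parity}. The zeros of $\Theta$ lie in $U\cup\tau U$, where
$U=\{\pi_{j+1}(u-u')>0\}$. Hence $\deg(\Theta,U,0)$ is odd. Up to sign, this is the
degree of $G$ computed at the point $(0,0,(0,\dots,0,1))$.

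\emph{Step 3: the inequality $j\le2e$.} Take $\rho\in C_c^\infty(-\eta,\eta)$ with
$\int\rho=1$, and consider the $1$-form $\theta=\rho(\ell)\,d\ell$ on $\R^m$. Let
$\Xi$ be the pullback of the normalized volume form of $S^j$ under the map
$(y,y')\mapsto\pi(y-y')/|\pi(y-y')|$. The integral formula for the degree gives
\[
0\ne\deg G=\int_K u^*\theta\wedge u'^*\theta\wedge(u,u')^*\Xi .
\]
Approximate the coefficients of $\Xi$ by polynomials, uniformly on the compact set
$(u,u')(K)$, so closely that the integral remains nonzero. The approximating form is a
finite sum of terms $\beta(y)\wedge\beta'(y')$, where $\beta,\beta'$ are smooth forms
on $\R^m$ whose degrees add up to $j$. For one of these terms
\begin{equation}\label{eq:pairing}
\int_Y p^*\omega\wedge p'^*\omega'\ne0,\qquad\text{where }
\omega=\Psi^*(\theta\wedge\beta),\quad\omega'=\Psi^*(\theta\wedge\beta').
\end{equation}
The forms $\omega,\omega'$ are continuous and have compact supports in $W$. The
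pullback by $\Psi$ annihilates all forms of degree greater than $e+1$. So $\beta$ and
$\beta'$ have degrees at most $e$, and $j\le2e$.

\emph{Step 4: equality is impossible.} Suppose that $j=2e$. Then $\omega$ and $\omega'$
have degree $e+1$. In the sense of distributions,
$d\omega=\Psi^*d(\theta\wedge\beta)=0$, and likewise $d\omega'=0$. Identify $W$ with
an open annulus in $\R^{j+1}$ and mollify. We obtain smooth closed forms with compact
supports, again denoted by $\omega,\omega'$, for which the integral in
\eqref{eq:pairing} is still nonzero.

As $0<e<j$, we have $H_c^{e+1}(W)\cong H^e(S^j)=0$. Thus $\omega=d\zeta$ with $\zeta$
compactly supported in $W$. The form $p^*\zeta\wedge p'^*\omega'$ has compact support
in $Y$, and its differential is $p^*\omega\wedge p'^*\omega'$. By Stokes' theorem the
integral in \eqref{eq:pairing} is zero, a contradiction.
\end{proof}

\section{The least rank excess}\label{sec:main}

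We first prove the lower bound, for all twisted sets and with no restriction on the
inequalities.

\begin{theorem}\label{thm:lower}
Let $\F\subset E$ be $j$-twisted, and let \eqref{eq:F} be a $C^1$ description of $\F$
which satisfies the Abadie condition on the core. Then there is a point $x$ of the
core such that
\[
\rank\{Dh_i(x)\}_{i\in J(x)}=1,\qquad
\limsup_{y\to x}\rank\{Dh_i(y)\}_{i\in J(x)}\ge\lfloor j/2\rfloor+2 .
\]
\end{theorem}

\begin{proof}
Let $x=c(z)$. By Definition \ref{def:twisted} and the implicit function theorem,
$\Gamma_\F(x)=T_\F(x)$ is a closed hyperplane which does not contain $v(z)$. Every
active gradient vanishes on this hyperplane, because the hyperplane contains $-d$
together with $d$. Since $v(z)\notin\Gamma_\F(x)$,
\begin{equation}\label{eq:transversal}
Dh_i(c(z))v(z)\ne0\quad\text{for some }i\in J(c(z)).
\end{equation}
So the active gradients have rank $1$ at every point of the core.

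Let $e+1$ be the largest value on the core of the upper limit in the statement. Each
point $x$ of the core has an open neighbourhood $U_x$ on which the gradients with
indices in $J(x)$ have rank at most $e+1$, and on which $h_i\le-\kappa_x<0$ for
$i\notin J(x)$. Cover the core by finitely many $U_x$. Let $U$ be their union and
$\kappa$ the least of the corresponding numbers $\kappa_x$.

Take a smooth $\psi:\R\to\R$ which is constant on $(-\infty,-\kappa]$ and satisfies
$\psi(s)=s$ near $0$. Put
\[
V=\sum_{i\in I_0}h_i^2+\sum_{i\in I}(h_i^+)^2,\qquad
g=(V,\ \psi\circ h_1,\dots,\psi\circ h_n).
\]
The map $g$ is of class $C^1$. On each of the chosen sets $U_x$, the gradients of its
components are combinations of the gradients with indices in $J(x)$. So $g$ has rank
at most $e+1$ on $U$.

Let $\Psi(z,t)=g(c(z)+tv(z))$. By compactness of $S^j$, there is $\delta>0$ such that
for all $z$:
\begin{enumerate}
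\item $c(z)+tv(z)\in U$ for $|t|\le\delta$;
\item $c(z)+tv(z)\notin\F$ for $0<|t|\le\delta$;
\item $t\mapsto\Psi(z,t)$ is injective on $[-\delta,\delta]$.
\end{enumerate}
Here (2) and (3) hold because, near each point $(z_0,0)$, the function
$\varphi(c(z)+tv(z))$ from Definition \ref{def:twisted} and, by
\eqref{eq:transversal}, some component of $\Psi$ are strictly monotone in $t$.

Property (2) gives assumption (a) of Proposition \ref{prop:antipodal}. Since
$\Psi(-z,t')=\Psi(z,-t')$, property (3) gives assumption (b). Hence $j<2e$, that is,
$e\ge\lfloor j/2\rfloor+1$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $j\ge1$ and let $E$ be a real Banach space with $\dim E\ge2j+2$. The least excess
of a regular $C^1$ description of $\B_j$ equals $\lfloor j/2\rfloor+1$. It is attained
by a system of $j+4$ equations and one inequality, the latter being active only on the
boundary.
\end{theorem}

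\begin{proof}
The set $\B_j$ is $j$-twisted, so Theorem \ref{thm:lower} gives the lower bound.
Proposition \ref{prop:profile} and Lemma \ref{lem:profile} give the required system.
\end{proof}

\begin{corollary}
No $C^1$ description of $\B_j$ satisfies RCRCQ at every feasible point. If $j\ge2$,
then in every regular $C^1$ description the rank of the active gradients increases by
at least two near some feasible point.
\end{corollary}

\begin{proof}
A description satisfying RCRCQ everywhere has excess zero and is regular by
\cite[Theorem 5.4]{BLR}. Both assertions now follow from Theorem \ref{thm:lower}.
\end{proof}

\section{Rank excess of systems with H\"older derivatives}\label{sec:holder}

We turn to smoother systems, for which the saving obtained in Section
\ref{sec:limit} is not available.

\begin{theorem}\label{thm:holder}
Let $\F\subset E$ be $j$-twisted, let $1\le q\le j$ be an integer, and let
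$1-1/q<\alpha\le1$. Consider a description of $\F$ with locally $\alpha$-H\"older
derivatives. Assume that on the core the Abadie condition holds and no inequality is
active. Then $\exc(x)\ge q$ at some point $x$ of the core.
\end{theorem}

\begin{proof}
Let $h=(h_i)_{i\in I_0}:E\to\R^m$ and put
\[
H(z,t)=h(c(z)+tv(z)),\qquad\gamma(z)=Dh(c(z))v(z).
\]
The map $\gamma$ is odd and $\alpha$-H\"older, and it vanishes nowhere by
\eqref{eq:transversal}. Fix spheres $S^{q-1}\subset S^q\subset S^j$ cut out by linear
subspaces. Let $S^q_+$ be an open hemisphere bounded by $S^{q-1}$, identified with the
unit ball of $\R^q$.

The set $\{s\gamma(z)\mid |s|\le1,\ z\in S^{q-1}\}$ can be covered by
$O(\varepsilon^{-1-(q-1)/\alpha})$ balls of radius $\varepsilon$, and
$1+(q-1)/\alpha<q+1$. So, if $m\ge q+1$, the cone $\R\,\gamma(S^{q-1})$ is a null set.
The projection along a vector outside this cone lowers $m$ by one and keeps $\gamma$
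nonzero on $S^{q-1}$. Repeating this, we find a linear map $\pi:\R^m\to\R^q$ with
$\pi\gamma\ne0$ on $S^{q-1}$. (If $m\le q$, take any injective $\pi$.) By Borsuk's
theorem on odd maps, $\deg(\pi\gamma,S^q_+,0)$ is odd.

Choose $0<a<b$ such that $a|\gamma|<1<b|\gamma|$. As $\lambda\downarrow0$, the maps
\[
G_\lambda(z,s)=\lambda^{-1}\big(\pi H(z,\lambda s),\ |H(z,\lambda s)|\big)-(0,1)
\]
converge uniformly on the closure of $W=S^q_+\times(a,b)$ to
$G_0=(s\pi\gamma,\ s|\gamma|-1)$. The linear homotopy from $G_0$ to
$(\pi\gamma,\ s-\frac{a+b}2)$ has no zeros on $\partial W$. Hence
$\deg(G_\lambda,W,0)\ne0$ for small $\lambda$. For such $\lambda$ we also have
$H(z,\lambda s)\ne0$, so $G_\lambda$ is of class $C^1$.

By Fact \ref{fact:sard} and the chain rule, $\rank Dh\ge q+1$ at some point
$c(z_\lambda)+\lambda s_\lambda v(z_\lambda)$ with $(z_\lambda,s_\lambda)\in W$. These
points accumulate at a point of the core, where $\rank Dh=1$.
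\end{proof}

Combining the case $q=j$ with Example \ref{ex:smooth}, we obtain the following.

\begin{corollary}\label{cor:holder}
Let $1-1/j<\alpha\le1$. Among the regular descriptions of $\B_j$ which have locally
$\alpha$-H\"older derivatives and whose inequalities are active only on the boundary,
the least excess is $j$. The same holds with the class $C^2$ or $C^\infty$ in place of
the H\"older class.
\end{corollary}

This value exceeds that of Theorem \ref{thm:main} for every $j\ge3$. A gap is present
also for a manifold without boundary and systems without inequalities.

\begin{example}\label{ex:rp6}
Embed $\RP^7$ smoothly in $\R^N$, $N\ge15$, and let $M=\RP^6\subset\RP^7$. We show that
$M$ has a regular description by $C^1$ equations whose Jacobian has rank at most $N-2$
near $M$. On the other hand, in every regular description by $C^2$ equations the
Jacobian has rank $N$ at points arbitrarily close to $M$.

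As $\RP^7$ is parallelizable, its normal bundle is stably trivial. Its rank exceeds
$7$, so it is trivial. Thus a neighbourhood of $M$ has coordinates $([z:t],y)$ with
$y\in\R^{N-7}$. Take the equations $\Phi(z,t)=0$, $y=0$, with $\Phi$ from Proposition
\ref{prop:profile} for $j=6$, and cut them off as in Lemma \ref{lem:profile}. The rank
is $N-6$ on $M$, so the description is regular. Near $M$ the rank is at most
$5+(N-7)=N-2$.

Now let $h=0$ be a regular $C^2$ description. Let $Y$ be the unit normal bundle of
$M$, of dimension $N-1$, with the involution $(x,v)\mapsto(x,-v)$. The $C^1$ map
$A(x,v)=Dh(x)v$ is odd and vanishes nowhere. Fact \ref{fact:avoid} gives a linear map
$\pi$ into $\R^N$ with $\pi A\ne0$ on $Y$. Fact \ref{fact:parity}, applied to the
first $N-1$ components, shows that all odd maps $Y\to\R^N\setminus\{0\}$ have degrees
of the same parity. One of them is $(x,v)\mapsto v$, the Gauss map of the boundary of a
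tube around $M$. By Hopf's theorem \cite[\S6]{Milnor}, its degree is the Euler
characteristic of $\RP^6$, which is $1$. Since $\pi h(x+\lambda v)/\lambda\to\pi A$
uniformly, $\pi h$ has odd degree at $0$ on every thin tube around $M$. By Fact
\ref{fact:sard}, $\rank Dh=N$ somewhere in each such tube.
\end{example}

\begin{remark}
The gap can be expressed in terms of functional dependence in the sense of
\cite[Definition 6.8]{BLR}, which asks for a $C^1$ relation with a nowhere dense zero
set. Let $e=\lfloor j/2\rfloor+1$. By \eqref{eq:three}, the image of the map $\Phi$ of
Proposition \ref{prop:profile} is covered by countably many Lipschitz images of subsets
of $\R^{e+1}$. So any $e+2$ components of $\Phi$ map $S^j\times[-1,1]$ onto a compact
null set, which is the zero set of a smooth function. Hence, in the system constructed
for Theorem \ref{thm:main}, any $\lfloor j/2\rfloor+3$ equations are functionally
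dependent at every feasible point. In a system as in Corollary \ref{cor:holder}, some
$j+1$ equations are functionally independent at some feasible point, since their
gradients are linearly independent arbitrarily close to it.
\end{remark}

\begin{remark}
We have not determined whether the exponent $1-1/q$ in Theorem \ref{thm:holder} is
optimal for $q>\lfloor j/2\rfloor+1$. For $C^2$ systems with inequalities active on
the core we prove only the bound of Theorem \ref{thm:lower}.
\end{remark}

\section{Twisted sets and Lagrange multipliers}\label{sec:lagrange}

In infinite dimensions a single set can be $j$-twisted for all $j$. Then the
conclusion of the multiplier rule \cite[Proposition 7.1]{BLR} fails for every finite
description and a suitable objective.

Let $E$ be the Hilbert space of self-adjoint Hilbert--Schmidt operators on $\ell_2$,
let $e_0,e_1,\dots$ be the standard basis of $\ell_2$, and let
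$P=\{u\otimes u\mid\|u\|=1\}$. If $\dist(A,P)<\frac12$, then the largest eigenvalue
$\lambda(A)$ is simple and isolated. Hence $\lambda(A)$ and, locally, a corresponding
unit eigenvector $u(A)$ depend smoothly on $A$. Consider the closed set
\[
\B_\infty=\{A\in E\mid\dist(A,P)\le\tfrac13,\ \langle u(A),e_0\rangle=0\}.
\]
Locally it is defined by the smooth functions $\varphi(A)=\langle u(A),e_0\rangle$ and
$\dist(A,P)^2=\|A\|^2-2\lambda(A)+1$. The active gradients are linearly independent.
Indeed, conjugation by rotations in the plane of $u(A)$ and $e_0$ changes only the
first function, and motion in the direction $A-u(A)\otimes u(A)$ changes only the
second.

\begin{proposition}
For every finite $C^1$ description of $\B_\infty$ there are a point $x\in\B_\infty$ and
a function $h_0$, smooth near $x$, such that $x$ is a local minimizer of $h_0$ on
$\B_\infty$ and no Lagrange multipliers exist at $x$.
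\end{proposition}

\begin{proof}
For $z$ in the unit sphere $S^j$ of the span of $e_1,\dots,e_{j+1}$, put
\[
c(z)=z\otimes z,\qquad v(z)=z\otimes e_0+e_0\otimes z .
\]
The curve $z_t\otimes z_t$, where $z_t=z\cos t+e_0\sin t$, has velocity $v(z)$ at
$t=0$, and $\varphi=\pm\sin t$ along it. So $\B_\infty$ is $j$-twisted for every $j$.

Let the description have $n$ constraints and take $j=2n$. No rank exceeds $n$, so by
Theorem \ref{thm:lower} the Abadie condition fails at some point $x=c(z)$. Since
$T_{\B_\infty}(x)=\ker D\varphi(x)$, there is $d\in\Gamma_{\B_\infty}(x)$ with
$D\varphi(x)d\ne0$. Choose $h_0=\pm\varphi$ so that $Dh_0(x)d<0$. This function
vanishes on $\B_\infty$ near $x$, so $x$ is a local minimizer. A relation
$Dh_0(x)+\sum_{i\in J(x)}\lambda_iDh_i(x)=0$ with $\lambda_i\ge0$ for $i\in I(x)$
would give $Dh_0(x)d\ge0$, a contradiction.
\end{proof}

\end{document}
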